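# AoI Minimization in MIMO Broadcast Channels with Outdated CSI

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how fresh an $M$-antenna transmitter can keep $K$ users with $N$ antennas each when its channel state information (CSI) is $\tau\ge1$ slots old. A slot is a fading block of $L$ channel uses, an update has $BL$ symbols, and the fading coefficients have a joint density. Let $x=\tau N/B$. For noise-free linear precoding with $M\ge KN$, and with $L$ allowed to grow with $K$, we show that the minimum average age of information (AoI) per user is
$$\frac{3\tau}{2}\cdot\frac{\ln K}{\ln(1+x)}+O(\ln\ln K)$$
for fixed $N,B,\tau$ with $x\le15$. For larger $x$, we determine the coefficient of $\ln K$ within a factor of $6/5$. Long blocks are necessary: under linear precoding, the AoI per user is at least $\frac23\sqrt{K/N}$ if $L=1$, and grows polynomially in $K$ for every fixed $L$. Finally, for Rayleigh fading at high SNR, arbitrary codes with deterministic delivery schedules can lower the coefficient of $\ln K$ by at most a factor of $x/\ln(1+x)$.

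## I. Introduction

The age of information [1] is the time since the generation of the newest update that a receiver holds. For broadcast networks, it has been minimized through scheduling [2] and through coding over erasure channels [3].

Feng and Yang [4] asked how spatial multiplexing affects the AoI. They studied a noise-free MIMO broadcast channel under linear precoding, and treated single-antenna users and most two-user systems. With $M\ge K$ antennas, single-antenna users and updates of size $B$, their optimal AoI per user is $(3B-1)/2$ for every $K$. Feng, Gong and Zhang [5] have since expressed the optimum for all parameters as the minimum cycle mean of a finite graph. Both works assume that the transmitter knows the current channel.

CSI obtained through feedback is itself aged. Maddah-Ali and Tse (MAT) [6] showed that outdated CSI still gives $K$ single-antenna users a multiplexing gain of about $K/\ln K$ when $M\ge K$. Related work covers the feedback overhead [7], the delay of particular schemes for interference channels [8], and gains of order $\sqrt K$ with distributed transmitters [9].

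These throughput results do not determine the AoI. The MAT scheme has $K$ phases, each waiting for feedback from the previous one, so its AoI is of order $K$, like that of time division. Stopping at the best phase and broadcasting the remainder gives order $\sqrt K$. Batching many updates hides this latency from the throughput, but not from the AoI.

In this work, we determine how much of the freshness gain in [4] survives when the CSI is outdated. We make three contributions.

First, for linear precoding with $M\ge KN$ and long fading blocks, we show that the optimal AoI per user is logarithmic in $K$. We find the leading coefficient exactly when $\tau N/B\le15$. The scheme sends contractions of alternating forms, which lets one transmission replace any number of MAT phases. The converse allows overlapping updates, coding across users and generations, and decoding times that depend on the channel.

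Second, we show that under linear precoding the AoI depends on the block length, although the multiplexing gain of [6] does not. With one channel use per slot, as in [4], the AoI per user is $\Omega(\sqrt K)$. A logarithmic AoI requires $L\ge K^{1/2-o(1)}$.

Finally, we consider noisy channels, a direction raised in [4]. For Rayleigh fading at high SNR and deterministic delivery schedules, we prove a logarithmic lower bound for arbitrary codes. Its coefficient approaches that of our scheme for very large and for very small updates.

Several ingredients come from earlier work. Higher-order symbols are from [6]. The side information that our scheme creates has the pattern of coded caching [10], and Zhang and Elia [11] observed that prefilled caches allow the first MAT phases to be skipped. Here there are no caches, and the pattern is created over the air at every step. Exterior algebra is used similarly in storage codes [12], [13]. The converse works with ranks under generic channels, as in [14]. It also uses the Harder–Narasimhan filtration [15] and Topkis's monotonicity argument [16]. We prove the properties that we need.

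*Notation:* We write $[m:n]=\{m,\ldots,n\}$, $[n]=[1:n]$, $a^+=\max\{a,0\}$ and $\mathsf H_n=\sum_{k=1}^n1/k$. The positive integers are denoted by $\mathbb N$.

## II. Problem Formulation

In every slot $t\ge1$, source $k\in[K]$ generates an update of $BL$ complex symbols for user $k$. Here $B$ is a positive rational and $BL$ is an integer. The transmitter sends $\mathbf X_t\in\mathbb C^{M\times L}$, and user $k$ receives
$$\mathbf Y^{(k)}_t=\mathbf H^{(k)}_t\mathbf X_t,\qquad \mathbf H_t^{(k)}\in\mathbb C^{N\times M}.\tag{1}$$
Let $\mathbf H_t$ stack the $K$ channel matrices. We assume that $(\mathbf H_1,\ldots,\mathbf H_t)$ has a joint density for every $t$. Correlation across users and slots is allowed.

Under a *linear policy*, each entry of $\mathbf X_t$ is a linear form in the symbols generated up to slot $t$. Its coefficients depend only on $\mathbf H_1,\ldots,\mathbf H_{t-\tau}$ and an independent random seed, where $\tau\in\mathbb N$. At the end of slot $t$, the users know $\mathbf H_1,\ldots,\mathbf H_t$ and the seed. A user has decoded an update once each of its symbols is a linear combination of the forms that the user has received.

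The AoI of user $k$ at the end of slot $t$ is $\delta_t^{(k)}=t-s+1$. Here $s$ is the generation slot of its newest decoded update, and $s=0$ if there is none. The summed average AoI is
$$\Delta=\sum_{k=1}^K\limsup_{S\to\infty}\frac1S\,\mathbb E\Big[\sum_{t=1}^S\delta^{(k)}_t\Big].$$
Let $\Delta^*_L$ be its infimum over linear policies, and let $\Delta^*=\inf_L\Delta_L^*$. Apart from the field, the model of [4] is the case $L=1$, $\tau=0$.

We also consider a *noisy version*. The channel entries are i.i.d. $\mathcal{CN}(0,1)$, i.i.d. $\mathcal{CN}(0,1)$ noise is added to (1), and $\mathbb E\|\mathbf X_t\|_F^2\le L\,\mathsf{snr}$. The updates are independent uniform messages. The encoder is an arbitrary function of the available updates, the outdated CSI and the seed.

A *schedule* prescribes deterministically which update each user decodes in which slot. It is *achievable at high SNR* if there is an $L$ with the following property. On every finite horizon, codes for updates of $(B-o(1))L\log_2\mathsf{snr}$ bits meet the schedule with vanishing error probability as $\mathsf{snr}\to\infty$. Let $\Delta^*_{\mathsf G}$ be the infimum of $\Delta$ over such schedules.

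## III. Main Results

Throughout, $N$, $B$ and $\tau$ are fixed, and constants in $O(\cdot)$ terms involving $K$ depend only on them. Define
$$x=\frac{\tau N}{B},\qquad \phi(p)=\frac{1+1/(2p)}{\ln(1+x/p)}.$$

**Theorem 1.** *If $M\ge KN$, then as $K\to\infty$,*
$$\tau\ln K\min_{p\in[1,\infty)}\phi(p)-O(\ln\ln K)\le\frac{\Delta^*}{K}\le\tau\ln K\min_{p\in\mathbb N}\phi(p)+O(1).$$
*The lower bound holds for every $M$. The two minima differ by a factor of at most $6/5$. If $x\le15$, they coincide, and*
$$\frac{\Delta^*}{K}=\frac{3\tau}2\cdot\frac{\ln K}{\ln(1+x)}+O(\ln\ln K).$$

**Theorem 2.** *For all $K,M,N,B$ and $\tau\ge1$, linear policies satisfy the following bounds:*

*(i) if $L=1$, then $\Delta_L^*/K\ge\frac23\sqrt{K/N}$;*

*(ii) for every $L$, $\Delta^*_L/K\ge\frac34\big(K/(NL)^2\big)^{1/3}$.*

**Theorem 3.** *Let $\theta(x)=\min_{\lambda\in\mathbb N}(x/\lambda+\ln\lambda)$. In the noisy version with $M\ge KN$,*
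$$\tau\ln K\Big(\frac1{\theta(x)}+\frac1{2x}\Big)-O(\ln\ln K)\le\frac{\Delta^*_{\mathsf G}}K\le\tau\ln K\min_{p\in\mathbb N}\phi(p)+O(1).$$
*The ratio of the two coefficients of $\ln K$ is at most $x/\ln(1+x)$. It tends to $1$ both as $x\to0$ and as $x\to\infty$.*

For example, take $M=K=1023$ and $N=B=\tau=1$. Time division has AoI $512$ per user. With long blocks, our scheme delivers all updates in $10$ slots and has AoI $14.5$. With $L=1$, no linear policy has AoI below $21$.

Sections IV and V give the scheme and the converse for Theorem 1. Sections VI and VII prove Theorems 2 and 3. Section VIII concludes, and the Appendix contains one deferred proof.

## IV. Achievable Scheme for Theorem 1

We first consider $n\le M$ single-antenna users who each want $F$ symbols, with CSI that is one slot old. We take $F$ divisible enough for all the splittings below. Almost surely, every square submatrix of every channel matrix is nonsingular.

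### A. Raising the Order in One Slot

**Definition 1 (Demand of order $j$).** A demand of order $j$ is a family of equal-length vectors $\mathbf v_{\mathcal S}$, indexed by the $j$-subsets of $[n]$, such that:

- the vectors are linear in the messages and are known to the transmitter;
- each user $k$ could decode its message from its past observations and $\{\mathbf v_{\mathcal S}:k\in\mathcal S\}$.

Its *load* is the total length of the vectors.

The messages form a demand of order $1$. A demand of order $n+1$ is empty, so reaching it means that every user has decoded.

**Definition 2 (Jump from order $j$ to order $j'$).** Let $j<j'\le n+1$, and put $d=j'-j$ and $a=n-j+1$. Cut each $\mathbf v_{\mathcal S}$ into pieces of $\binom ad$ symbols. Read each piece as the coordinates of an alternating $d$-linear form $\omega$ on $\mathbb C^a$. For each piece and each subset $\{i_1<\cdots<i_{d-1}\}$ of $[a-1]$, use the channel once. In that use, antenna $i\in[a]$ sends
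$$\omega(\mathbf e_i,\mathbf e_{i_1},\ldots,\mathbf e_{i_{d-1}}),$$
and the other antennas are silent.

These inputs do not depend on the current channel.

**Lemma 1.** *Within one slot, the jump turns a demand of order $j$ and load $F(n-j+1)/j$ into one of order $j'$ and load $F(n-j'+1)/j'$. It takes $F(j'-j)/j$ channel uses.*

*Proof.* Let $\mathbf h_k\in\mathbb C^a$ be the channel from the active antennas to user $k$. By linearity, user $k$ receives $\omega(\mathbf h_k,\mathbf e_{i_1},\ldots,\mathbf e_{i_{d-1}})$. The vectors $\mathbf h_k,\mathbf e_1,\ldots,\mathbf e_{a-1}$ form a basis and $\omega$ is alternating. Hence user $k$ learns the whole form $\omega(\mathbf h_k,\cdot,\ldots,\cdot)$.

For a $d$-subset $\mathcal A$ of $[n]\setminus\mathcal S$, let $\mathbf v_{\mathcal S,\mathcal A}$ list the values $\omega\big((\mathbf h_i)_{i\in\mathcal A}\big)$ over the pieces of $\mathbf v_{\mathcal S}$. Every user in $\mathcal A$ knows this vector. For $k\in\mathcal S$, the vector $\mathbf h_k$ and the vectors $\mathbf h_i$, $i\notin\mathcal S$, form a basis of $\mathbb C^a$. In that basis, user $k$ already knows every coordinate of $\omega$ that involves $\mathbf h_k$. It can therefore recover $\mathbf v_{\mathcal S}$ from the vectors $\mathbf v_{\mathcal S,\mathcal A}$.

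Now fix a $j'$-subset $\mathcal T$, and consider the $\binom{j'}j$ vectors $\mathbf v_{\mathcal S,\mathcal T\setminus\mathcal S}$ with $\mathcal S\subset\mathcal T$. User $k\in\mathcal T$ knows those with $k\notin\mathcal S$ and needs the other $\binom{j'-1}{j-1}$. Let $\mathbf v_{\mathcal T}$ consist of $\binom{j'-1}{j-1}$ combinations of all these vectors, with coefficients from a Vandermonde matrix with distinct nodes. Each user in $\mathcal T$ can solve these combinations for the vectors it needs. The transmitter can compute them once it learns the channel. Thus $\{\mathbf v_{\mathcal T}\}$ is a demand of order $j'$.

The load is multiplied by
$$\frac{\binom{a-1}d}{\binom ad}\cdot\frac{\binom{j'-1}{j-1}}{\binom{j'}j}=\frac{a-d}a\cdot\frac j{j'}.$$
The number of channel uses is the old load $Fa/j$ times $\binom{a-1}{d-1}/\binom ad=d/a$. ∎

*Remark 1.* The case $d=1$ is a MAT phase. Using such phases up to order $r$ and then jumping to $n+1$ takes $r-1$ feedback delays and a further $F(n+1-r)/r$ channel uses. This gives the $\sqrt K$ behavior mentioned in the introduction. In contrast, with $F$ uses per slot, Lemma 1 doubles the order in every slot.

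### B. Delivering One Batch

**Lemma 2.** *Suppose each slot offers $yF$ channel uses, with $y>0$ rational. Then all $n$ users can decode within*
$$\Big\lceil\frac1y\Big\rceil+\Big\lceil\frac{\ln n}{\ln(1+y)}\Big\rceil$$
*slots. If $y\in\mathbb N$, then $\lceil\ln(n+1)/\ln(1+y)\rceil$ slots suffice.*

*Proof.* Let $q$ be the denominator of $y$. Define $z_0=1$ and
$$z_r=\min\{z_{r-1}+y\lfloor z_{r-1}\rfloor,\ n+1\}.$$
Each $qz_r$ is an integer. Split every message into $q$ equal parts, indexed by $i\in[0:q-1]$. In slot $r$, bring part $i$ to order $\lfloor z_r+i/q\rfloor$ if it is not there already.

We have $\sum_i\lfloor z_r+i/q\rfloor=qz_r$, and every part starts slot $r$ at order at least $\lfloor z_{r-1}\rfloor$. By Lemma 1, slot $r$ needs at most $F(z_r-z_{r-1})/\lfloor z_{r-1}\rfloor\le yF$ channel uses.

Delivery is complete when $z_r=n+1$. The first claim follows from $z_{\lceil1/y\rceil}\ge2$ and $z_r-1\ge\min\{(1+y)(z_{r-1}-1),n\}$. For integer $y$, we have $z_r=\min\{(1+y)^r,n+1\}$. ∎

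### C. The Updating Scheme and Its AoI

**Definition 3 (Pipelined updating with $p$ lanes).** Treat the receive antennas as $n=KN$ single-antenna users. Divide every slot into $p$ lanes of $L/p$ channel uses.

A batch that starts in slot $s$ carries the $K$ updates generated in that slot. Each update is split among the $N$ antennas and among $\tau$ streams, into messages of $F=BL/(N\tau)$ symbols. Stream $i\in[0:\tau-1]$ runs the scheme of Lemma 2, with $y=x/p$, in slots $s+i,s+i+\tau,\ldots$ of one lane.

Let $D$ be $\tau$ times the number of slots in Lemma 2. Lane $l\in[0:p-1]$ starts its batches in slots $1+\lfloor lD/p\rfloor+mD$, $m\ge0$.

Consecutive slots of a stream are $\tau$ apart, so the required CSI arrives in time. Every batch is delivered with age at most $D$, and consecutive batches start at most $\lceil D/p\rceil$ slots apart. Hence
$$\frac\Delta K\le D+\frac{\lceil D/p\rceil-1}2\le D\Big(1+\frac1{2p}\Big)=\tau\phi(p)\ln K+O(1).$$
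This is the upper bound in Theorem 1. Also, for real $p\ge1$,
$$\frac{\phi(\lfloor p\rfloor)}{\phi(p)}\le\frac{1+1/(2\lfloor p\rfloor)}{1+1/(2p)}\le\frac65,$$
which bounds the ratio of the two minima.

## V. Converse of Theorem 1

A general policy has no phases and no designated higher-order symbols. We therefore define an order for each dimension of each update directly from the users' observations. We then show that raising this order costs essentially what it costs in Lemma 1.

### A. Generic Channels

A *round* is a block of $\tau$ consecutive slots. Let $\mathbb K_s$ be the subfield of $\mathbb C$ generated by the entries of $\mathbf H_1,\ldots,\mathbf H_s$ and the precoding coefficients of slots $1,\ldots,s+\tau$. A subspace is *defined over* a field if it is spanned by vectors with entries in that field.

**Lemma 3.**

*(a) Almost surely, for every $s\ge0$, the entries of $\mathbf H_{s+1},\ldots,\mathbf H_{s+\tau}$ are algebraically independent over $\mathbb K_s$.*

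*(b) Let $\mathbb L\subset\mathbb C$ be a countable field. Let $h,h'$ be tuples of the same finite length, each algebraically independent over $\mathbb L$. Then some automorphism of $\mathbb C$ fixes $\mathbb L$ and maps $h$ to $h'$. Applied entrywise, it preserves dimensions, sums and intersections of subspaces, and it fixes every subspace defined over $\mathbb L$.*

*Proof.* Given the seed and $\mathbf H_1,\ldots,\mathbf H_s$, the field $\mathbb K_s$ is fixed and countable, and the next $\tau$ matrices have a density. Each of the countably many nonzero polynomials over $\mathbb K_s$ vanishes with probability zero. This proves (a).

For (b), extend $h$ and $h'$ to transcendence bases of $\mathbb C$ over $\mathbb L$. Take a bijection between the bases that maps $h$ to $h'$, and extend it to the algebraic closure $\mathbb C$. A field automorphism preserves linear dependence, which gives the last statement. ∎

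In this section and the next, we fix a realization for which (a) holds. All bounds are then deterministic, so they apply to sets of updates chosen with hindsight.

### B. Cores of a Family of Subspaces

**Definition 4 (Core).** For subspaces $A_1,\ldots,A_n$ of a finite-dimensional space $V$, let
$$f(U)=\sum_{k=1}^n\dim(U\cap A_k).$$
For $g\in\mathbb N$, the *core* $U_g$ is the smallest subspace that maximizes $f(U)-g\dim U$. We write $U_g^{-k}$ for the core of the family without $A_k$.

If the $A_k$ are coordinate subspaces, then $U_g$ is spanned by the coordinates that belong to more than $g$ of them.

**Lemma 4.** *Cores exist and have the following properties.*

*(a) $U_{g+1}\subseteq U_g$, and enlarging any $A_k$ can only enlarge $U_g$.*

*(b) $U_{g+1}\subseteq U_g^{-k}\subseteq U_g$ for every $k$.*

*(c) $\sum_{g\ge1}\dim U_g\le\sum_k\dim A_k$.*

*(d) Fix $g$. Put $\xi_s=\frac1s-\frac1{s+1}$ for $s<g$, and $\xi_g=\frac1g$. For every subspace $Q$,*
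$$\sum_{s=1}^g\xi_s\big[f(Q+U_s)-f(U_s)\big]\le\dim(Q+U_g)-\dim U_g.$$

The proof is given in the Appendix.

### C. The Cost of a Short Delay

**Theorem 4.** *Consider $T$ consecutive rounds and a set $\mathcal U$ of updates intended for at most $n$ users. Suppose each $u\in\mathcal U$ is generated and decoded within $\rho_u$ consecutive rounds among these $T$. Then for every $\gamma>0$,*
$$\sum_{u\in\mathcal U}\rho_u\Big[\Big(\frac\gamma{\rho_u+1}\Big)^{1/\rho_u}-1\Big]\le(n+\gamma)\,xT.\tag{2}$$

*Proof.* Set all symbols outside $\mathcal U$ to zero. This preserves decodability and makes all earlier observations zero. Let $V=\bigoplus_uW_u$, where $W_u$ is the $BL$-dimensional space of linear forms in the symbols of $u$. Let $W^{(k)}$ be the sum of the $W_u$ intended for user $k$.

In round $r\in[T]$, a user whose channel matrices are $h$ receives forms that span a subspace $Y_r(h)$ of dimension at most $\ell=\tau NL$. Write $h_{k,r}$ for the channel of user $k$ in that round, and put
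$$R_k(r)=\sum_{r'\le r}Y_{r'}(h_{k,r'}),\qquad A_k(r)=R_k(r)+W^{(k)}.$$
Let $f_r$ and $U_g(r)$ refer to the family $\{A_k(r)\}$, taken over the users concerned.

*Step 1: orders.* For an update $u$ of user $k$, let $W_{\le u}$ be the sum of $W_u$ and the spaces of that user's earlier updates. Let $\sigma_u(Q)$ be the dimension of the projection of $W_{\le u}\cap Q$ onto $W_u$. This is nondecreasing in $Q$. Its sum over the updates of user $k$ is $\dim(W^{(k)}\cap Q)$.

Give each update $BL$ *tokens* $(u,i)$, $i\in[BL]$. The *order* of a token after round $r$ is
$$j_r=\min\{g\in\mathbb N:\sigma_u(R_k(r)+U_g(r))<i\},$$
with $\min\emptyset=\infty$. Once $u$ is decoded, its tokens have order $\infty$.

If $u$ is generated after round $r$, then $j_r=1$. To see this, let $V'$ be the sum of the spaces of the updates generated by the end of round $r$. It contains every $R_k(r)$, so the images of the $A_k(r)$ in $V/V'$ are independent. Hence
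$$f_r(U)-f_r(U\cap V')\le\dim U-\dim(U\cap V')$$
for every $U$. It follows that $U_1(r)\subseteq V'$, and $\sigma_u(V')=0$.

*Step 2: one fictitious receiver replaces all users.* Fix $r$ and $g$, and let round $r$ begin after slot $s_0$. Choose $h_0$ algebraically independent over the field generated by $\mathbb K_{s_0}$ and all channels of this round. Put
$$Q=U_g(r)+Y_r(h_0).$$
For every update $u$ of every user $k$, we claim that
$$\begin{aligned}\sigma_u\big(R_k(r)+U_{g+1}(r)\big)&\le\sigma_u\big(R_k(r-1)+Y_r(h_{k,r})+U_g^{-k}(r)\big)\\&=\sigma_u\big(R_k(r-1)+Y_r(h_0)+U_g^{-k}(r)\big)\\&\le\sigma_u\big(R_k(r-1)+Q\big).\end{aligned}\tag{3}$$
The two inequalities follow from Lemma 4(b). For the equality, use Lemma 3(b) to map $h_{k,r}$ to $h_0$ while fixing $\mathbb K_{s_0}$ and the other users' channels in round $r$. The automorphism fixes $A_i(r)$ for $i\ne k$, so it fixes their uniquely determined core $U_g^{-k}(r)$. It also fixes $R_k(r-1)$ and every $W_u$, and it maps $Y_r(h_{k,r})$ to $Y_r(h_0)$.

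*Step 3: the cost of crossing level $g$.* In this step, $R_k$, $A_k$, $f$ and $U_s$ refer to the end of round $r-1$. For any subspace $U$,
$$W^{(k)}\cap(R_k+U)=W^{(k)}\cap\big(R_k+(A_k\cap U)\big).$$
Enlarging $U$ therefore raises the dimension of the left side by no more than it raises $\dim(A_k\cap U)$. Writing $k(u)$ for the user of $u$, we get
$$\sum_u\big[\sigma_u(R_{k(u)}+Q+U_s)-\sigma_u(R_{k(u)}+U_s)\big]\le f(Q+U_s)-f(U_s).$$
By (3), a token $(u,i)$ with $j_{r-1}\le s$ and $j_r\ge g+2$ satisfies
$$\sigma_u(R_{k(u)}+U_s)<i\le\sigma_u(R_{k(u)}+Q+U_s).$$
So there are at most $f(Q+U_s)-f(U_s)$ such tokens.

Multiply this count by $\xi_s$ and sum over $s\le g$. Since $\sum_{s=j}^g\xi_s=1/j$, parts (a) and (d) of Lemma 4 give
$$\sum_{\text{tokens}}\frac{\mathbf 1\{j_{r-1}\le g\le j_r-2\}}{j_{r-1}}\le\dim U_g(r)-\dim U_g(r-1)+\ell.\tag{4}$$

*Step 4: summation.* Sum (4) over $r\in[T]$ and $1\le g\le\lfloor\gamma\rfloor$. All updates in $\mathcal U$ are decoded by the end, so $A_k(T)=R_k(T)$ has dimension at most $\ell T$. By Lemma 4(c), the right side sums to at most $(n+\gamma)\ell T$.

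For a given token, put $\hat\jmath_r=\min\{j_r,\lfloor\gamma\rfloor+2\}$. Its contribution to the left side in round $r$ is
$$a_r=(\hat\jmath_r-1-\hat\jmath_{r-1})^+/\hat\jmath_{r-1},$$
so that $\hat\jmath_r\le(1+a_r)\hat\jmath_{r-1}+1$. During the $\rho_u$ rounds of its update, $\hat\jmath$ goes from $1$ to a value above $\gamma$. By induction over those rounds,
$$\gamma\le(\rho_u+1)\prod_r(1+a_r).$$
The AM–GM inequality shows that $\sum_ra_r$ is at least the summand for $u$ in (2). Each update has $BL$ tokens and $\ell/(BL)=x$, so (2) follows. ∎

**Lemma 5.** *If $n$ users each have an update that is generated and decoded within the same $T$ consecutive rounds, then $n\le eT(T+1)(1+x)^T$.*

*Proof.* Take $\rho_u=T$ and $\gamma=n/T$ in (2). This gives
$$\Big(\frac n{T(T+1)}\Big)^{1/T}\le1+\Big(1+\frac1T\Big)x\le\Big(1+\frac1T\Big)(1+x).$$
Raising both sides to the power $T$ proves the claim. ∎

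### D. From Delays to AoI

For $d>0$, define
$$c(d)=d(e^{1/d}-1)=\int_0^1e^{v/d}\,dv,\qquad\psi(d)=d+\frac{c(d)}{2x}.$$
The integral shows that $c$ is log-convex, so $\psi$ is convex. Let $d_1=1/\ln(1+x)$, and let $d_*$ minimize $\psi$ on $[d_1,\infty)$. Substituting $d=1/\ln(1+x/p)$ gives $\psi(d)=\phi(p)$. Thus $\psi(d_*)=\min_{p\ge1}\phi(p)$.

We have $\psi'(d_1)\ge0$ exactly when $(1+x)\ln(1+x)/x\le3$. The left side is increasing in $x$ and is less than $3$ at $x=15$. So both minima in Theorem 1 equal $\phi(1)$ when $x\le15$.

Put $z=d_*+c(d_*)/x$. The function $2\ln(z-d)-\ln c(d)$ is concave on $[d_1,z)$. Its derivative at $d_*$ is $-2x\psi'(d_*)/c(d_*)$, which is zero if $d_*>d_1$ and nonpositive if $d_*=d_1$. It is therefore maximized at $d_*$, that is,
$$(z-d)^2\le\frac{c(d_*)}{x^2}\,c(d)\qquad\text{for }d_1\le d<z.\tag{5}$$

Let $K$ be large, and set
$$\Lambda=\ln K-4\ln\ln K,\qquad P=\tau z\Lambda-2\tau-1.$$
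Consider the first $T$ rounds. For an update $u$ decoded in them, let $D_u$ be its age on delivery. Let $\rho_u$ be the number of rounds from its generation to its delivery, both included. Then $D_u\ge\tau(\rho_u-2)$.

While $u$ is the newest update of its user, the AoI takes values among $D_u,D_u+1,\ldots$, each at most once. These slots contribute nothing to $\sum_t(P-\delta_t^{(k)})^+$ unless $D_u<P$. In that case they contribute at most $\frac12(P+1-D_u)^2$, and $P+1-D_u\le\tau(z\Lambda-\rho_u)$. The slots before a user's first delivery contribute at most $P^2$. Hence
$$\sum_{k=1}^K\sum_{t=1}^{\tau T}\delta_t^{(k)}\ge K\tau TP-KP^2-\frac{\tau^2}2\sum_{u:\,\rho_u<z\Lambda}(z\Lambda-\rho_u)^2.\tag{6}$$
We split the last sum in two.

*1) Updates with $\rho_u<d_1\Lambda$.* Those generated in a given slot belong to distinct users. By Lemma 5, there are $O(\Lambda^2e^\Lambda)=O(K/\ln^2K)$ of them. Each contributes $O(\ln^2K)$, so the total over all slots is $O(KT)$.

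*2) Updates with $d_1\Lambda\le\rho_u<z\Lambda$.* Apply (2) with $n=K$ and $\gamma=K/\ln K$. For large $K$, we have $\gamma/(\rho_u+1)\ge e^\Lambda$, and therefore
$$\Lambda\sum_uc(\rho_u/\Lambda)\le(1+1/\ln K)\,KxT.$$
By (5), these updates contribute at most $KT\Lambda\,c(d_*)/x+O(KT)$.

Divide (6) by $K\tau T$, take expectations, and let $T\to\infty$. We obtain
$$\frac\Delta K\ge\tau\Lambda\Big(z-\frac{c(d_*)}{2x}\Big)-O(1)=\tau\Lambda\,\psi(d_*)-O(1).$$
The bound is uniform in $L$, $M$ and the policy. This completes the proof of Theorem 1. ∎

*Remark 2.* The proof applies to any fixed set of $n$ users, with $n$ in place of $K$. So for $x\le15$, no set of $K^{1-o(1)}$ users can obtain a smaller leading coefficient, even if all other users are ignored.

*Remark 3.* Some restriction on $x$ is needed for the closed form. For instance, $\phi(2)<\phi(1)$ at $x=100$, so two lanes beat one. With current CSI, one unfinished update per user always suffices [5].

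## VI. Proof of Theorem 2

Suppose that $n$ users each decode an update generated in a window of $D$ slots by the end of that window. We will show that
$$n\le ND^2\quad\text{if }L=1,\qquad\qquad n\le(NL)^2D^3\quad\text{for every }L.\tag{7}$$
In every sufficiently late slot, the $k$-th smallest AoI is then at least $\sqrt{k/N}$ or $(k/(NL)^2)^{1/3}$, respectively. Summing over $k\in[K]$ gives Theorem 2.

Keep one symbol of each of the $n$ updates, and set all other symbols to zero. Forms are now row vectors in $\mathbb C^n$, and user $k$ decodes $\mathbf e_k$. Number the slots of the window $1,\ldots,D$, and shift the indices of the fields $\mathbb K_t$ accordingly.

### A. One Channel Use per Slot

Let $\mathbf V_t\in\mathbb C^{M\times n}$ be the precoder of slot $t$. There are row vectors $\mathbf c_{k,t}\in\mathbb C^N$ with
$$\mathbf e_k=\sum_{t=1}^D\mathbf c_{k,t}\mathbf H_t^{(k)}\mathbf V_t.$$
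Let row $k$ of the matrix $\mathbf A_t$ be $\mathbf e_k$ minus the first $t$ terms of this sum. Then $\mathbf A_0=\mathbf I$ and $\mathbf A_D=\mathbf 0$. Put $b_t=(\operatorname{rank}\mathbf A_{t-1}-\operatorname{rank}\mathbf A_t)^+$, so that $\sum_tb_t\ge n$.

Let $\mathbf c$ collect the $nND$ decoding coefficients. Let $\kappa_t$ be the transcendence degree of $\mathbb K_t(\mathbf c)$ over $\mathbb K_t$. Let $\eta_t$ be the number of entries of $\mathbf H_t$ minus their transcendence degree over $\mathbb K_{t-1}(\mathbf c)$. Adjoining $\mathbf c$ and $\mathbf H_t$ to $\mathbb K_{t-1}$ in either order, and using Lemma 3(a), gives $\eta_t\le\kappa_{t-1}-\kappa_t$. Hence
$$\sum_t\eta_t\le nND.$$

We next show that $\eta_t\ge b_t^2$. Write $\mathbf A_t=\mathbf A_{t-1}-\Psi(\mathbf H_t)$. Both $\mathbf A_{t-1}$ and the linear map $\Psi$ have coefficients in $\mathbb K_{t-1}(\mathbf c)$. The image of $\Psi$ is $C\otimes S$, where $S$ is the row space of $\mathbf V_t$ and $C$ is the coordinate subspace of the users with $\mathbf c_{k,t}\ne\mathbf 0$.

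Let $E$ and $U$ be the column and row spaces of $\mathbf A_t$. The columns of $\mathbf A_{t-1}$ lie in $E+C$, and its rows lie in $U+S$. So both $(E+C)/E$ and $(U+S)/U$ have dimension at least $b_t$.

The minors of $\mathbf A_{t-1}-\Psi(\mathbf H)$ of size $\operatorname{rank}\mathbf A_t+1$ vanish at $\mathbf H=\mathbf H_t$. At the matrix $\mathbf A_t$, the differentials of the minors of this size span the dual of $(\mathbb C^n/E)\otimes(\mathbb C^n/U)$. Their Jacobian with respect to $\mathbf H$ therefore has rank
$$\dim\big((E+C)/E\big)\cdot\dim\big((U+S)/U\big)\ge b_t^2.$$
Every derivation of $\mathbb K_{t-1}(\mathbf c,\mathbf H_t)$ over $\mathbb K_{t-1}(\mathbf c)$ satisfies these linearized equations. In characteristic zero, the dimension of the space of derivations equals the transcendence degree. Thus $\eta_t\ge b_t^2$.

By the Cauchy–Schwarz inequality, $n^2\le D\sum_tb_t^2\le nND^2$. This is the first bound in (7).

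### B. Arbitrary Block Length

Put $\ell=NL$, and define $Y_t(h)$ and $R_k(t)$ as in Section V, with slots in place of rounds. Going backward in time, we construct sets $J_t$ and subspaces $Z_t$ such that
$$\dim Z_t\le\ell(D-t),\qquad\mathbf e_k\in R_k(t)+Z_t\quad\text{for all }k\in J_t.$$
We start with $J_D=[n]$ and $Z_D=0$.

Given $J_t$ and $Z_t$, write $\mathbf e_k=\mathbf r_k+\mathbf z_k$ for $k\in J_t$, with $\mathbf r_k\in R_k(t)$ and $\mathbf z_k\in Z_t$. Replace $Z_t$ by the span of the $\mathbf z_k$, and choose a basis $\{\mathbf z_k:k\in I\}$. Each $\mathbf r_k$ is a combination of $\ell t$ received forms. So $Z_t$ is defined over a field $\mathbb L$ obtained by adjoining $|I|\ell t$ coefficients to $\mathbb K_{t-1}(\mathbf H_t^{(k)}:k\in I)$.

Before these coefficients are adjoined, the entries of the matrices $\mathbf H_t^{(k)}$, $k\notin I$, are jointly algebraically independent. Each matrix whose entries become dependent over $\mathbb L$ lowers their joint transcendence degree by at least one. There are therefore at most $|I|\ell t$ such users. Remove them and $I$ from $J_t$ to obtain $J_{t-1}$. At most $2\ell^2t(D-t)$ users are removed.

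Choose $h_0$ algebraically independent over $\mathbb L$, and put $Z_{t-1}=Z_t+Y_t(h_0)$. For each $k\in J_{t-1}$, Lemma 3(b) lets us replace $\mathbf H_t^{(k)}$ by $h_0$. This gives $\mathbf e_k\in R_k(t-1)+Z_{t-1}$, as required.

At the end, $|J_0|\le\dim Z_0\le\ell D$. Therefore
$$n\le\ell D+\ell^2(D^3-D)/3\le\ell^2D^3,$$
which is the second bound in (7). ∎

## VII. Proof of Theorem 3

### A. Upper Bound

The scheme of Section IV follows a deterministic schedule. On a finite horizon, its encoding and decoding coefficients are almost surely finite. With probability $1-o(1)$, they are all at most $\ln\mathsf{snr}$ in modulus.

Draw the symbols from a square grid in the unit disc with spacing $\mathsf{snr}^{-1/2}\ln^3\mathsf{snr}$. Scale the inputs by a small constant times $\mathsf{snr}^{1/2}/\ln\mathsf{snr}$, and stay silent whenever an encoding coefficient is too large. The power constraint then holds. When all coefficients are bounded as above, the noise at each decoder output has standard deviation $O(\mathsf{snr}^{-1/2}\ln^2\mathsf{snr})$. So the error probability vanishes, and each symbol carries $(1-o(1))\log_2\mathsf{snr}$ bits.

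### B. Lower Bound

**Lemma 6.** *Every schedule that is achievable at high SNR has the following properties.*

*(a) At most $KxT/\mathsf H_K$ updates are delivered in the first $T$ rounds.*

*(b) If $n$ users each have an update that is generated and delivered within the same $T$ consecutive rounds, then $\mathsf H_n\le T\theta(x)$.*

Part (a) is the bound of [6]. Part (b) refines its argument by using the absence of feedback within a round.

*Proof.* Consider $n$ users and $T$ consecutive rounds. Let $w_k$ be a tuple of updates of user $k$ that are generated and delivered in these rounds. Let $b$ be the number of bits per update.

Relabel the $n$ users by a uniformly random permutation. All information quantities below are conditioned on this permutation, the seed, all channel matrices, all other updates, and all outputs before the first round. Write $Y_r^{\mathcal S}$ for the outputs of the users in $\mathcal S$ during round $r$, and $X_r$ for the input. Define
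$$\beta_r(k)=\tfrac1bI\big(w_k;Y_{\le r}^{[k]}\mid w_{[k-1]}\big),\qquad G_r(j,k)=\tfrac1bI\big(X_r;Y_r^{[j]}\mid w_{[k]},Y_{<r}^{[k]}\big).$$

The users' channel and noise pairs in round $r$ are i.i.d., and are independent of $X_r$, the updates and the past. Permuting them does not change these quantities. Since conditioning reduces entropy, $G_r(j,k)$ is concave in $j$, and so $G_r(j,k)/j$ is nonincreasing in $j$. The power constraint gives $G_r(1,0)\le x+o(1)$.

For $j\le k$, put $\mathcal S=[j-1]\cup\{k\}$. Then
$$\begin{aligned}G_r(j,k-1)-G_r(j,k)&\ge\tfrac1bI\big(w_k;Y_r^{\mathcal S}\mid w_{[k-1]},Y_{<r}^{[k]}\big)\\&\ge\tfrac1bI\big(w_k;Y_{\le r}^{\mathcal S}\mid w_{[j-1]}\big)-\beta_{r-1}(k)\\&=\beta_r(j)-\beta_{r-1}(k).\end{aligned}$$
The first line uses the symmetry within round $r$. The second uses the chain rule and the independence of the updates. The third uses the random labeling.

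Fix $\lambda\in\mathbb N$, take $j=j_k=\lceil k/\lambda\rceil$, divide by $j_k$, and sum over $k$. Since $j_k$ is nondecreasing and $G_r(j,k)/j$ is nonincreasing in $j$, the left side sums to at most $G_r(1,0)$. Hence
$$\sum_{k=1}^n\frac{\beta_r(j_k)-\beta_{r-1}(k)}{j_k}\le x+o(1).\tag{8}$$

For (a), take $n=K$ and $\lambda=1$, and sum (8) over $r$. By Fano's inequality, each $\beta_T(k)$ is at least the average number of updates per user, less $o(1)$. The claim follows.

For (b), let each $w_k$ be a single update, so that $0\le\beta_r(k)\le1$. Put
$$\mu_r=\sum_{k=1}^n\frac{1-\beta_r(k)}k.$$
The terms $\lambda/k-1/j_k$ are nonnegative, and their sum over $k\le\lambda m$ is $\lambda(\mathsf H_{\lambda m}-\mathsf H_m)\le\lambda\ln\lambda$ for every $m$. Also, $j_k$ takes each value at most $\lambda$ times. Therefore
$$\sum_k\frac{1-\beta_{r-1}(k)}{j_k}\ge\lambda\mu_{r-1}-\lambda\ln\lambda,\qquad\sum_k\frac{1-\beta_r(j_k)}{j_k}\le\lambda\mu_r.$$
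With (8), this gives $\mu_{r-1}-\mu_r\le x/\lambda+\ln\lambda+o(1)$. Since $\mu_0=\mathsf H_n$, and $\mu_T=o(1)$ by Fano's inequality, (b) follows. ∎

Inequality (6) holds for any schedule and any fixed $z>0$. Apply it with $z=1/\theta(x)+1/x$.

By Lemma 6(b), at most $e^\Lambda$ updates generated in a given slot have $\rho_u<\Lambda/\theta(x)$. Together, such updates contribute $O(KT)$ to the last sum in (6). Every other update contributes at most $(\Lambda/x)^2$, and there are at most $KxT/\Lambda$ of them by Lemma 6(a). Thus
$$\frac\Delta K\ge\tau\Lambda\Big(\frac1{\theta(x)}+\frac1{2x}\Big)-O(1).$$

It remains to compare the coefficients. Taking $p=1$ and using $\theta(x)\le x$ bounds their ratio by $x/\ln(1+x)$, which tends to $1$ as $x\to0$. As $x\to\infty$, taking $p=\lceil\ln x\rceil$ and using $\theta(x)\le1+\ln\lceil x\rceil$ bounds it by $1+o(1)$. ∎

## VIII. Conclusions and Discussions

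In this paper, we studied the AoI of MIMO broadcast channels with outdated CSI. With linear precoding, $M\ge KN$ antennas and long fading blocks, the constant AoI available with current CSI becomes logarithmic in $K$. We identified its leading coefficient for $\tau N/B\le15$. With a fixed block length, the AoI of every linear policy is polynomial in $K$, so the multiplexing gain alone does not predict freshness.

Several questions remain open:

- Our scheme needs a block length at least exponential in $K$, while Theorem 2 requires only about $\sqrt K$.
- For $L=1$, the AoI per user lies between order $\sqrt K$ and order $K$, and we do not know the exponent.
- The exact coefficient is undetermined in general for $x>15$ and for nonlinear codes.
- The lower bounds hold for every $M$, but the matching scheme needs $M\ge KN$.

## Appendix: Proof of Lemma 4

The space $(U+U')\cap A_k$ contains $(U\cap A_k)+(U'\cap A_k)$. Hence $f$ is supermodular:
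$$f(U)+f(U')\le f(U+U')+f(U\cap U').$$
The same holds for $\Phi=f-g\dim$. The maximizers of $\Phi$ are therefore closed under intersection, and a smallest one exists.

We use the following comparison. Let $\Phi'-\Phi$ be nondecreasing under inclusion. Let $U$ be the smallest maximizer of $\Phi$, and let $U'$ maximize $\Phi'$. Then
$$\Phi(U)-\Phi(U\cap U')\le\Phi(U+U')-\Phi(U')\le\Phi'(U+U')-\Phi'(U')\le0.$$
So $U\cap U'$ also maximizes $\Phi$, and thus $U\subseteq U'$.

*(a) and (b).* Apply the comparison. The relevant differences are

- $\dim U$ and $\dim(U\cap A_k')-\dim(U\cap A_k)$, where $A_k\subseteq A_k'$, for (a);
- $\dim U-\dim(U\cap A_k)$ and $\dim(U\cap A_k)$ for (b).

All four are nondecreasing in $U$.

*(c).* Since $f(U)\le n\dim U$, we have $U_n=0$. The optimality of $U_g$ gives
$$f(U_g)-f(U_{g+1})\ge g(\dim U_g-\dim U_{g+1}).$$
Summing over $g$ yields $\sum_g\dim U_g\le f(U_1)\le\sum_k\dim A_k$.

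*(d).* Put $U_0=V$, and define
$$E_s=f(Q+U_s)-f(U_s),\qquad m_s=\dim(Q+U_s)-\dim U_s.$$
Then $E_0=m_0=0$. The subspace $Q'=(Q+U_s)\cap U_{s-1}$ contains $U_s$, and $\dim Q'-\dim U_s=m_s-m_{s-1}$. Apply supermodularity to $Q+U_s$ and $U_{s-1}$, and then use the optimality of $U_s$. This gives
$$E_s-E_{s-1}\le f(Q')-f(U_s)\le s(m_s-m_{s-1}).$$
Dividing by $s$ and summing over $s\in[g]$ gives $\sum_{s=1}^g\xi_sE_s\le m_g$. ∎
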